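\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\inp}{\stackrel{p}{\rightarrow}}
\newcommand{\ind}{\stackrel{d}{\rightarrow}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vect}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\title{A short proof of the efficiency of two-sample GMM with a change point and near-weak identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
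\maketitle

\begin{abstract}
We revisit the efficiency theorem of Antoine, Boldea and Zaccaria (2024), which ranks three instrumental variable estimators when the structural parameters change and the first-stage does not. In the limit, all three are linear unbiased estimators in one Gaussian regression. The comparison with split-sample GMM then reduces to one conditional variance, and the homoskedastic comparisons to evaluating one quadratic at three points. The rank and joint strictness clauses of the original theorem are false as printed. We give a counterexample, obtain the exact rank, and show that these clauses hold generically. We prove all remaining claims, together with the limiting distributions on which they rest. The same argument shows that two-sample GMM is never less efficient than two-sample 2SLS, even with heteroskedastic and autocorrelated errors.
\end{abstract}

\section{Introduction}

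Macroeconomic relationships with endogenous regressors are often allowed to differ across regimes, whether in Phillips curves - \cite{HHB}, \cite{AB} - or in fiscal multipliers - \cite{RZ}. When the first-stage is the same in both regimes, three estimators are available. The \textit{split-sample GMM} estimator treats the regimes separately - \cite{Andrews}. The \textit{two-sample 2SLS} (TS2SLS) estimator uses fitted values from a pooled first-stage - \cite{HHB}. The \textit{two-sample GMM} (TSGMM) estimator of \cite{ABZ}, henceforth ABZ, stacks the structural and first-stage moments of both regimes.

The main result of ABZ is their Theorem 2, which compares the asymptotic variances obtained in their Theorem 1. The only proof we know is theirs. It inverts two partitioned matrices to find the TSGMM variance, and studies the rank of the efficiency gain through an eigendecomposition. For the homoskedastic case, it computes a projection matrix and a precision matrix block by block, and then inverts the latter.

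We prove both theorems without these calculations. Our starting point is that \textit{all three estimators, including TS2SLS, are asymptotically linear and unbiased in the same Gaussian regression}, in which TSGMM is generalized least squares. TSGMM is therefore what remains of either competitor after regressing it on the overidentifying restrictions. Of these restrictions, only the difference between the two first-stage OLS estimates is correlated with split-sample GMM, and this gives the gain and its rank. Under homoskedasticity and homogeneity, the three estimators belong to one affine family, so a single variance calculation ranks them.

\textit{Two clauses of the original theorem cannot be proved, because they are false.} The gain need not have the stated rank, and the stated conditions do not make it positive definite. We replace these clauses by an exact rank formula, from which they follow for almost all values of the covariances between the moments. We also show that TSGMM weakly dominates TS2SLS without the homoskedasticity and homogeneity that ABZ use to compare them.

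The tools are classical. Our Lemma \ref{lem:proj} is the covariance-adjustment form of the Gauss-Markov theorem - \cite{Rao}; see also \cite{Hausman}. The weak inequality between TSGMM and split-sample GMM, taken alone, also follows from general results on adding moments - \cite{Hansen}, \cite{AS}, \cite{BQSW}. Eliminating nuisance parameters from moment conditions is studied in \cite{CKT}, and the gain from parameter-free moments in \cite{QS}. \cite{KGW} express two-sample estimators through OLS coefficient errors, as we do, in the setting where outcome and regressor are observed in different samples. Finally, ABZ remark informally, for a single regressor, that TSGMM removes from the structural error its regression on the first-stage error. Our treatment of the homoskedastic case turns that remark into a proof.

Section \ref{sec:frame} gives the model and an example. Section \ref{sec:main} states and discusses the two theorems, and Section \ref{sec:concl} concludes. All proofs are in the Appendix. Assumptions and theorems are numbered as in ABZ.

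\section{Framework and an example}\label{sec:frame}

Let $T^0=\lfloor T\lambda^0\rfloor$ be known. Sample 1 is $\{1,\dots,T^0\}$, sample 2 is $\{T^0+1,\dots,T\}$, and $\sum_i$ denotes summation over sample $i$. For $t$ in sample $i$,
\begin{equation}\label{eq:model}
y_t=Z_{1t}'\theta_{z,i}^0+X_t'\theta_{x,i}^0+u_t=W_t'\theta_i^0+u_t,
\qquad X_t'=Z_t'\Pi^0/r_T+v_t'.
\end{equation}
There are $p_2\geq1$ endogenous regressors $X_t$ and $q$ instruments $Z_t$, whose first $p_1$ entries are the exogenous regressors $Z_{1t}$. The sequence $r_T\geq1$ measures the weakness of the instruments. We write $\vect(\cdot)$ for the vector that stacks the columns of all its arguments, and set $p=p_1+p_2$, $\theta^0=\vect(\theta_1^0,\theta_2^0)$ and $\Pi^a=[\Pi_z,\Pi^0]$, where $\Pi_z$ consists of the first $p_1$ columns of $I_q$.

The following special case of \eqref{eq:family} and \eqref{eq:third} in the Appendix displays the mechanism.

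\textbf{One regressor, two instruments.} Take $p_1=0$, $p_2=1$, $q=2$, $\lambda^0=1/2$, $r_T=1$ and $\Pi^0=(1,0)'$. Let $(Z_t,u_t,v_t)$ be i.i.d.\ centered Gaussian, with $Z_t\sim\cN(0,I_2)$ independent of the errors, which have unit variances and correlation $\rho$, $0<|\rho|<1$. Regress $u_t$ and $v_t$ on $Z_t$ in sample $i$, and let $a_i$ and $b_i$ be the limits of $\sqrt T$ times the coefficients on the first instrument. Each scaled estimation error for $\theta_i^0$ has a limit of the form
\[
a_i+\gamma\Big(b_i-\frac{b_1+b_2}{2}\Big),\qquad\text{with variance }2+2\rho\gamma+\gamma^2.
\]
Split-sample GMM has $\gamma=0$, TS2SLS has $\gamma=\theta_i^0$, and TSGMM has the best value, $\gamma=-\rho$. The two TSGMM corrections sum to zero, so nothing is gained in estimating $\theta_1^0+\theta_2^0$. The joint asymptotic variances satisfy
\begin{equation}\label{eq:example}
V_{GMM}-V_{TSGMM}=\rho^2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
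\end{equation}

\section{Efficiency of two-sample GMM with a known change point}\label{sec:main}

Stack the structural and first-stage moments as
\[
g_T(\theta,\Pi)=\frac1T\begin{bmatrix}
\sum_1Z_t(y_t-W_t'\theta_1)\\ \sum_2Z_t(y_t-W_t'\theta_2)\\
\sum_1\vect(Z_t(X_t'-Z_t'\Pi))\\ \sum_2\vect(Z_t(X_t'-Z_t'\Pi))
\end{bmatrix}.
\]
TSGMM minimizes $g_T'\hat\cS^{-1}g_T$ over $(\theta,\Pi)$, where the symmetric matrix $\hat\cS$ is consistent for the asymptotic variance $\cS$ of $\sqrt T g_T(\theta^0,\Pi^0/r_T)$. Split-sample GMM does the same with the first two blocks only.\footnote{ABZ divide each block by its own sample size. The weighting matrix absorbs this difference.} TS2SLS regresses $y_t$ on $\hat W_t'=Z_t'[\Pi_z,\hat\Pi]$ in each sample, where $\hat\Pi$ is the full-sample OLS estimator of the first-stage.

Below, a sequence is of size $-a$ if it is $O(m^{-a-\epsilon})$ for some $\epsilon>0$, and inequalities between symmetric matrices refer to definiteness of their difference.

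\begin{ass} (Valid and relevant instruments)\label{a1}\\
(i) The vectors $h_t=\vect(u_t,v_t)\otimes Z_t$ have mean zero, and $\sup_t\|h_t\|_s<\infty$ for some $s>2$. The sequence $\nu_m=\sup_t\|h_t-\E(h_t\mid\xi_{t-m},\dots,\xi_{t+m})\|_2$ is of size $-1/2$, for a process $\{\xi_t\}$ that is $\phi$-mixing of size $-s/[2(s-1)]$ or $\alpha$-mixing of size $-s/(s-2)$.\\
(ii) $\Pi^a$ has rank $p$.
\end{ass}

This makes explicit what the original proof uses. ABZ state the rank condition for $\Pi^0$, but their variance formulas exist only if $\Pi^a$ has full column rank. They write $\|h_t\|_s<\infty$ and $\nu_m=O(m^{-1/2})$, which we read in the usual sense required by the central limit theorem they invoke.\footnote{The literal rate $O(m^{-1/2})$ is not enough for normality. Take $Z_t=1$ and $u_t=\varepsilon_t+t^{-1/2}\zeta$, with $\varepsilon_t$ i.i.d.\ standard normal and $\zeta$ an independent random sign included in $\xi_1$. Then $T^{-1/2}\sum_1u_t$ has a non-normal limit.} Part (i) serves only to obtain that limit theorem, and plays no role in comparing the variance matrices.

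\begin{ass} (Second moments in each sample)\label{a2}\\
$0<\lambda^0<1$ and, for $i=1,2$, with $S_{u,i}$ of size $q\times q$,
\[
\hat Q_i=T^{-1}\textstyle\sum_iZ_tZ_t'\inp Q_i>0,\qquad
\Var\big(T^{-1/2}\sum_ih_t\big)\to S_i=\begin{bmatrix}S_{u,i}&S_{uv,i}'\\S_{uv,i}&S_{v,i}\end{bmatrix}>0.
\]
\end{ass}

\begin{ass} (At most near-weak identification)\label{a3}\\
$r_T/\sqrt T\to0$.
\end{ass}

Assumption \ref{a2} lets the second moments differ freely across samples. Assumption \ref{a3} covers strong instruments and the near-weak instruments of \cite{AR}.

\begin{theo} (Limiting distributions)\label{th1}\\
Let $\Lambda_T=\sqrt T\diag(I_{p_1},r_T^{-1}I_{p_2})$. Under Assumptions \ref{a1} to \ref{a3}, with the matrices of Definition 1 in the Appendix:\\
(i) $(I_2\otimes\Lambda_T)(\hat\theta_k-\theta^0)\ind\cN(0,V_k)$ for $k\in\{GMM,TS2SLS,TSGMM\}$. For TSGMM, the convergence is joint with that of $\sqrt T\vect(\hat\Pi_{TSGMM}-\Pi^0/r_T)$, and the joint limit is $\cN(0,(\Gamma'\cS^{-1}\Gamma)^{-1})$.\\
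(ii) $V_{TSGMM}=(V_{GMM}^{-1}+\cG'\cG)^{-1}$.
\end{theo}

The explicit comparisons with TS2SLS use two more assumptions. Put $Q=Q_1+Q_2$, $S=S_1+S_2$, $\lambda_1=\lambda^0$ and $\lambda_2=1-\lambda^0$.

\begin{ass} (Homogeneity)\label{a4}\\
$Q_i=\lambda_iQ$ and $S_i=\lambda_iS$ for $i=1,2$.
\end{ass}

\begin{ass} (Homoskedasticity)\label{a5}\\
$S_i=\Phi\otimes Q_i$ for $i=1,2$, where $\Phi=\begin{bmatrix}\Phi_u&\Phi_{uv}'\\\Phi_{uv}&\Phi_v\end{bmatrix}$ and $\Phi_u$ is a scalar.
\end{ass}

Let $V_{k,i}$ be the diagonal block of $V_k$ for sample $i$, and define the $p_2q\times p$ matrices
\begin{equation}\label{eq:Ci}
C_i=(I_{p_2}\otimes Q_i^{-1})\,S_{uv,i}\,S_{u,i}^{-1}\,Q_i\Pi^a.
\end{equation}

\begin{theo} (Ranking of the three estimators)\label{th2}\\
(i) Under Assumptions \ref{a1} to \ref{a3}, $V_{TSGMM}\leq V_{GMM}$, $V_{TSGMM}\leq V_{TS2SLS}$, and
\begin{equation}\label{eq:rank}
\rank(V_{GMM}-V_{TSGMM})=\rank[C_1,C_2]\leq\min(p_2q,2p).
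\end{equation}
\begin{itemize}
\item[(a)] If both $S_{uv,i}$ have full column rank, then $V_{TSGMM,i}<V_{GMM,i}$ for $i=1,2$. In that case, $V_{TSGMM}<V_{GMM}$ if and only if the column spaces of $C_1$ and $C_2$ meet only at zero.
\item[(b)] Fix $\Pi^a$, $Q_i$, $S_{u,i}$ and $S_{v,i}$. For Lebesgue-almost every pair $(S_{uv,1},S_{uv,2})$ with $S_1,S_2>0$, the rank equals $\min(p_2q,2p)$, so that $V_{TSGMM}<V_{GMM}$ if $p_2q\geq2p$.
\end{itemize}
(ii) Under Assumptions \ref{a1} to \ref{a5}, let
\[
f(\gamma)=2\Phi_{uv}'\gamma+\gamma'\Phi_v\gamma,\qquad
\delta=\Phi_u^{-2}\Phi_{uv}'(\Phi_v-\Phi_{uv}\Phi_u^{-1}\Phi_{uv}')^{-1}\Phi_{uv}.
\]
Then, for $i=1,2$,
\begin{align}
V_{TS2SLS,i}<V_{GMM,i}&\iff f(\theta_{x,i}^0)<0,\label{eq:in1}\\
V_{TSGMM,i}<V_{TS2SLS,i}&\iff f(\theta_{x,i}^0)>-\frac{\delta\Phi_u^2}{1+\delta\Phi_u}.\label{eq:in2}
\end{align}
Both equivalences remain true with equalities on both sides.
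\end{theo}

Part \textit{(i)} corrects the original statement. ABZ assert that the rank always equals $\min(p_2q,2p)$, and that $V_{TSGMM}<V_{GMM}$ whenever both $S_{uv,i}$ have full column rank and $p_2q\geq2p$. The example of Section \ref{sec:frame} satisfies all five assumptions, with $S_{uv,i}=\rho I_2/2$ and $p_2q=2p=2$. Yet the matrix \eqref{eq:example} has rank one, which refutes both assertions. The original argument equates the rank of a product with the smaller of the ranks of its factors, and this is only an upper bound.

The exception is not confined to the example. Under Assumption \ref{a4}, $C_1=C_2$, so \textit{with homogeneous second moments the rank never exceeds $p$}. The practical conclusion of ABZ is nevertheless safe: by (a), their full-rank condition makes TSGMM strictly more efficient within each sample, even when $p_2q<2p$.

Part \textit{(ii)} is their statement unchanged. The proof shows that \eqref{eq:in1} does not need Assumption \ref{a4}, and that \eqref{eq:in2} holds exactly when $\theta_{x,i}^0\neq-\Phi_v^{-1}\Phi_{uv}$. Hence, if $\theta_{x,1}^0\neq\theta_{x,2}^0$, TSGMM strictly improves on TS2SLS in at least one sample. ABZ note this for $p_1=0$ and $p_2=1$; it holds for any number of regressors.

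\section{Conclusion}\label{sec:concl}

We obtained the efficiency ranking of ABZ by placing their three estimators in a single Gaussian regression. A common first-stage supplies one additional statistic with known mean, the difference between the two first-stage estimates, and TSGMM is the optimal adjustment for it. This view removes the block-matrix calculations, gives the correct rank of the gain, and extends the dominance of TSGMM over TS2SLS to heterogeneous, heteroskedastic and autocorrelated data.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proofs}

\noindent\textbf{$\bullet$ Definition 1:}

\textit{Matrices.} For $j\in\{u,uv,v\}$ let $\cS_j=\diag(S_{j,1},S_{j,2})$. As in ABZ, put
\[
\cS=\begin{bmatrix}\cS_u&\cS_{uv}'\\\cS_{uv}&\cS_v\end{bmatrix},\quad
\Gamma_1=\diag(Q_1\Pi^a,Q_2\Pi^a),\quad
\Gamma_2=\begin{bmatrix}I_{p_2}\otimes Q_1\\I_{p_2}\otimes Q_2\end{bmatrix},\quad
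\Gamma=\diag(\Gamma_1,\Gamma_2),
\]
\[
\cE=\cS_v-\cS_{uv}\cS_u^{-1}\cS_{uv}',\qquad
\cH=\cS_{uv}\cS_u^{-1}\Gamma_1,\qquad
\cG=\mathcal M\cE^{-1/2}\cH,
\]
where $\mathcal M$ is the orthogonal projector with null space $\col(\cE^{-1/2}\Gamma_2)$, and $\col$ denotes column space. By Assumptions \ref{a1}(ii) and \ref{a2}, $\cS>0$, $\cE>0$, and $\Gamma$ has full column rank.

\textit{Gaussian limits.} Let $\psi=\vect(\psi_u,\psi_v)\sim\cN(0,\cS)$. Define $q$-vectors $a_i$ and $q\times p_2$ matrices $B_i$ and $B$ by
\[
\psi_u=\vect(Q_1a_1,Q_2a_2),\qquad\psi_v=\vect(Q_1B_1,Q_2B_2),\qquad B=Q^{-1}(Q_1B_1+Q_2B_2).
\]
The pairs $(a_1,B_1)$ and $(a_2,B_2)$ are independent. For $\gamma\in\mathbb R^{p_2}$, set
\begin{equation}\label{eq:family}
\eta_i(\gamma)=L_i\{a_i+(B_i-B)\gamma\},\qquad L_i=(\Pi^{a\prime}Q_i\Pi^a)^{-1}\Pi^{a\prime}Q_i.
\end{equation}
Finally, $V_k=\Var(\eta_k)$, where
\begin{align*}
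\eta_{GMM}&=(\Gamma_1'\cS_u^{-1}\Gamma_1)^{-1}\Gamma_1'\cS_u^{-1}\psi_u,\\
\eta_{TS2SLS}&=\vect\big(\eta_1(\theta_{x,1}^0),\eta_2(\theta_{x,2}^0)\big),\\
\eta_{TSGMM}&=[I_{2p},O]\,(\Gamma'\cS^{-1}\Gamma)^{-1}\Gamma'\cS^{-1}\psi.
\end{align*}
These are the variance matrices of ABZ.\footnote{Their block formula for $V_{TS2SLS}$ results from writing $Q_i(B_i-B)=Q_jQ^{-1}(Q_iB_i)-Q_iQ^{-1}(Q_jB_j)$, $j\neq i$, in \eqref{eq:family}. We do not need that expansion.} In particular, $V_{GMM}=(\Gamma_1'\cS_u^{-1}\Gamma_1)^{-1}$ is positive definite and block diagonal.

\bigskip
\noindent\textbf{$\bullet$ Proof of Theorem \ref{th1}:}

\textit{Part (i).} We begin with the joint central limit theorem for the two samples.

\begin{lemma}\label{lem:clt}
Under Assumptions \ref{a1} and \ref{a2}, $\psi_T=\sqrt Tg_T(\theta^0,\Pi^0/r_T)\ind\psi$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:clt}:} We use two standard facts. First, Assumption \ref{a1}(i) makes $h_t$ a mixingale of size $-1/2$ - \cite{Davidson}, Theorem 17.5. That is, with $\cF_t=\sigma(\xi_j:j\leq t)$, there are $K,\epsilon>0$ such that, for all $t$ and all $m\geq0$,
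\[
\|\E(h_t\mid\cF_{t-m})\|_2+\|h_t-\E(h_t\mid\cF_{t+m})\|_2\leq K(1+m)^{-1/2-\epsilon}.
\]
Second, if a scalar array $x_{Tt}$ satisfies the conditions of Assumption \ref{a1}(i) uniformly in $T$, and $\Var(T^{-1/2}\sum_{t\leq T}x_{Tt})\to\sigma^2>0$, then $T^{-1/2}\sum_{t\leq T}x_{Tt}\ind\cN(0,\sigma^2)$ - \cite{deJong}, Theorem 2.

The vector $\psi_T$ rearranges the entries of $H_i=T^{-1/2}\sum_ih_t$, $i=1,2$. Put $\cF=\cF_{T^0}$. By the first fact and the triangle inequality, $H_1-\E(H_1\mid\cF)$ and $\E(H_2\mid\cF)$ tend to zero in $L_2$. Since $\|H_i\|_2$ is bounded,
\[
\E(H_1H_2')=\E[\{H_1-\E(H_1\mid\cF)\}H_2']+\E[H_1\E(H_2\mid\cF)']\to0.
\]
For $(c_1,c_2)\neq0$, the second fact now applies to the array equal to $c_i'h_t$ on sample $i$, with $\sigma^2=c_1'S_1c_1+c_2'S_2c_2$. The Cram\'er-Wold device completes the proof. $\square$

\medskip
All sample inverses below exist with probability tending to one. Let $\hat\Pi_i$ be the first-stage OLS estimator in sample $i$. Define $a_{iT}$, $B_{iT}$ and $B_T$ from $(\psi_T,\hat Q_1,\hat Q_2)$ as $a_i$, $B_i$ and $B$ were defined from $(\psi,Q_1,Q_2)$. They converge jointly to the latter, and
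\[
B_{iT}=\sqrt T(\hat\Pi_i-\Pi^0/r_T),\qquad B_T=\sqrt T(\hat\Pi-\Pi^0/r_T).
\]
By Assumption \ref{a3}, $\hat\Pi_i^a=[\Pi_z,r_T\hat\Pi_i]$ and $\hat\Pi^a=[\Pi_z,r_T\hat\Pi]$ therefore tend to $\Pi^a$ in probability. This is the only use of the identification strength.

In terms of $x=(I_2\otimes\Lambda_T)(\theta-\theta^0)$ and $\pi=\sqrt T\vect(\Pi-\Pi^0/r_T)$, we have exactly
\[
\sqrt Tg_T(\theta,\Pi)=\psi_T-\hat\Gamma\vect(x,\pi),
\]
where $\hat\Gamma\inp\Gamma$ is obtained by replacing $Q_i\Pi^a$ with $\hat Q_i\hat\Pi_i^a$ in $\Gamma_1$, and $Q_i$ with $\hat Q_i$ in $\Gamma_2$. The TSGMM value of $\vect(x,\pi)$ is thus
\[
(\hat\Gamma'\hat\cS^{-1}\hat\Gamma)^{-1}\hat\Gamma'\hat\cS^{-1}\psi_T\ind(\Gamma'\cS^{-1}\Gamma)^{-1}\Gamma'\cS^{-1}\psi.
\]
Keeping only the first two blocks of moments gives the limit $\eta_{GMM}$ for split-sample GMM. For TS2SLS, $y_t-\hat W_t'\theta_i^0=u_t+(X_t'-Z_t'\hat\Pi)\theta_{x,i}^0$ in sample $i$, so
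\[
\Lambda_T(\hat\theta_{TS2SLS,i}-\theta_i^0)
=(\hat\Pi^{a\prime}\hat Q_i\hat\Pi^a)^{-1}\hat\Pi^{a\prime}\hat Q_i\{a_{iT}+(B_{iT}-B_T)\theta_{x,i}^0\}
\ind\eta_i(\theta_{x,i}^0),
\]
jointly in $i=1,2$.

\medskip
\textit{Part (ii).} Call a linear function of $\psi$ \textit{unbiased} if its value at the point $\Gamma\vect(x,\pi)$ is $x$, for all $x=\vect(x_1,x_2)$ and $\pi$. Substitution shows that $\eta_{GMM}$ and $\eta_{TSGMM}$ are unbiased. At such a point $a_i=\Pi^ax_i$ and $B_1=B_2=B$. As $L_i\Pi^a=I_p$, every $\vect(\eta_1(\gamma_1),\eta_2(\gamma_2))$ is also unbiased, including $\eta_{TS2SLS}$.

The overidentifying restrictions are the split-sample residual and the first-stage difference,
\[
e=\psi_u-\Gamma_1\eta_{GMM},\qquad d=\vect(B_1-B_2)=R\psi_v,
\]
where $R=[I_{p_2}\otimes Q_1^{-1},\,-I_{p_2}\otimes Q_2^{-1}]$. Note that $e=0$ exactly when $\psi_u\in\col(\Gamma_1)$, and $d=0$ exactly when $\psi_v\in\col(\Gamma_2)$.

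\begin{lemma}\label{lem:proj}
If $\eta$ is unbiased, then $\eta_{TSGMM}=\eta-\E(\eta\mid e,d)$. Consequently, $V_{TSGMM}=\Var(\eta\mid e,d)\leq\Var(\eta)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:proj}:} Write $\vect(e,d)=N\psi$, so that $N$ has null space $\col(\Gamma)$. The linear function $\eta-\eta_{TSGMM}$ vanishes on this null space, hence is a linear function of $N\psi$. On the other hand, $\Cov(N\psi,\Gamma'\cS^{-1}\psi)=N\Gamma=0$, so the centered Gaussian vector $\eta_{TSGMM}$ is independent of $N\psi$. $\square$

\medskip
We apply the lemma to $\eta_{GMM}$. Regressing $d$ on $\psi_u$ gives $d=R\cS_{uv}\cS_u^{-1}\psi_u+w$, where $w$ is independent of $\psi_u$ and has variance $\Omega=R\cE R'>0$. Substituting $\psi_u=\Gamma_1\eta_{GMM}+e$,
\[
d=C\eta_{GMM}+w+R\cS_{uv}\cS_u^{-1}e,\qquad C=R\cH=[C_1,-C_2].
\]
Since $\Cov(e,\eta_{GMM})=\Gamma_1V_{GMM}-\Gamma_1V_{GMM}=0$, the vectors $\eta_{GMM}$, $e$ and $w$ are mutually independent. So $e$ drops out of the conditioning:
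\begin{equation}\label{eq:key}
V_{TSGMM}=\Var(\eta_{GMM}\mid C\eta_{GMM}+w).
\end{equation}
The joint density of the two vectors in \eqref{eq:key}, at $(x,z)$, is proportional to
\[
\exp\{-\tfrac12x'V_{GMM}^{-1}x-\tfrac12(z-Cx)'\Omega^{-1}(z-Cx)\}.
\]
Its quadratic term in $x$ gives $V_{TSGMM}^{-1}=V_{GMM}^{-1}+C'\Omega^{-1}C$. To express this in the notation of ABZ, note that $R\cE^{1/2}$ has the same null space as $\mathcal M$. Hence $\mathcal M=\cE^{1/2}R'\Omega^{-1}R\cE^{1/2}$, and $\cG'\cG=C'\Omega^{-1}C$. $\blacksquare$

\bigskip
\noindent\textbf{$\bullet$ Proof of Theorem \ref{th2}:}

\textit{Part (i).} Lemma \ref{lem:proj} gives both weak inequalities. By \eqref{eq:key}, the gain is the variance explained by the regression of $\eta_{GMM}$ on $C\eta_{GMM}+w$:
\begin{equation}\label{eq:gain}
V_{GMM}-V_{TSGMM}=V_{GMM}\,C'\,(CV_{GMM}C'+\Omega)^{-1}\,C\,V_{GMM}.
\end{equation}
This matrix has the rank of $C$, which proves \eqref{eq:rank}. As $V_{GMM}$ is block diagonal, the $i$th diagonal block of \eqref{eq:gain} has the rank of $C_i$.

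(a) Every factor in \eqref{eq:Ci} has full column rank, so $\rank C_i=p$ and both diagonal blocks are positive definite. Also, $\rank C=2p-\dim(\col(C_1)\cap\col(C_2))$, which gives the second claim.

(b) Since $S_{u,i}^{-1}Q_i\Pi^a$ has a left inverse, the linear map $S_{uv,i}\mapsto C_i$ is onto the $p_2q\times p$ matrices. Any fixed maximal minor of $C$ is therefore a nonzero polynomial in $(S_{uv,1},S_{uv,2})$, and vanishes only on a null set.

\medskip
\textit{Part (ii).} \textbf{Step 1: one variance calculation.} Under Assumption \ref{a5}, $\Phi>0$, $\eta_{GMM,i}=L_ia_i=\eta_i(0)$, and $\Var(\vect(a_i,B_i))=\Phi\otimes Q_i^{-1}$. The definition of $B$ then gives, for both $i$,
\begin{equation}\label{eq:cov}
\Cov(\vect B,a_i)=\Phi_{uv}\otimes Q^{-1},\qquad
\Cov(\vect B,\vect B_i)=\Var(\vect B)=\Phi_v\otimes Q^{-1}.
\end{equation}
Hence $a_i+(B_i-B)\gamma$ has variance $\Phi_uQ_i^{-1}+f(\gamma)(Q_i^{-1}-Q^{-1})$, and
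\begin{equation}\label{eq:quad}
\Var(\eta_i(\gamma))=V_{GMM,i}+f(\gamma)P_i,\qquad P_i=L_i(Q_i^{-1}-Q^{-1})L_i'.
\end{equation}
Here $P_i>0$, because $Q_i<Q$ and $L_i$ has full row rank. Taking $\gamma=\theta_{x,i}^0$ proves \eqref{eq:in1} and its equality case.

\textbf{Step 2: TSGMM belongs to the family.} Let $\beta=\Phi_v^{-1}\Phi_{uv}$. We claim that
\begin{equation}\label{eq:third}
\eta_{TSGMM,i}=\eta_i(-\beta)=L_i\{(a_i-B_i\beta)+B\beta\}.
\end{equation}
By Lemma \ref{lem:proj}, it suffices to show that the right side is uncorrelated with $d$ and $e$. By the choice of $\beta$, $a_i-B_i\beta$ is uncorrelated with $B_1$ and $B_2$. By \eqref{eq:cov}, $B$ is uncorrelated with $B_1-B_2$. This settles $d$. Under Assumption \ref{a4}, $L_1=L_2=L$, and the blocks of $e$ are $Q_j(I_q-\Pi^aL)a_j$. The covariance of $a_j$ with the vector in braces in \eqref{eq:third} is then a scalar multiple of $Q^{-1}$, and
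\[
(I_q-\Pi^aL)\,Q^{-1}L'=(I_q-\Pi^aL)\,\Pi^a(\Pi^{a\prime}Q\Pi^a)^{-1}=0.
\]
This settles $e$.

\textbf{Step 3: the threshold.} Put $\kappa=\Phi_{uv}'\beta=-f(-\beta)$. By \eqref{eq:quad} and \eqref{eq:third},
\[
V_{TS2SLS,i}-V_{TSGMM,i}=\{f(\theta_{x,i}^0)+\kappa\}P_i
=\{(\theta_{x,i}^0+\beta)'\Phi_v(\theta_{x,i}^0+\beta)\}P_i.
\]
Finally, $F=\Phi_v-\Phi_{uv}\Phi_u^{-1}\Phi_{uv}'$ satisfies $F\beta=(1-\kappa/\Phi_u)\Phi_{uv}$. Premultiplying by $\Phi_{uv}'F^{-1}$ gives $\kappa=(1-\kappa/\Phi_u)\delta\Phi_u^2$, that is, $\kappa=\delta\Phi_u^2/(1+\delta\Phi_u)$. This proves \eqref{eq:in2} and its equality case. $\blacksquare$

\end{document}
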